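\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered, ruled, vlined]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dirty}{\mathrel{\widehat<}}
\newcommand{\nil}{\textsc{nil}}

\title{Sorting with Dirty Comparisons: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of sorting when cheap but unreliable (``dirty'') comparisons are available next to expensive and exact (``clean'') ones.
Bai and Coester showed that $O(n\log n)$ time and $O(\sum_i\log(\eta_i+2))$ clean comparisons suffice in expectation, where $\eta_i$ counts the wrong dirty comparisons of the $i$th item.
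We give a short, self-contained proof of their theorem, with explicit constants.
After a small change to their algorithm, the cost of detecting mistakes is bounded without any probability.
The cost of repairing them follows from the textbook analysis of quicksort with one extra subtraction, which turns the harmonic sum $\sum_k \frac1k$ into the telescoping sum $\sum_k\bigl(\frac1k-\frac1{k+\eta_i}\bigr)$.
\end{abstract}

\section{Introduction}

Sorting $n$ items takes $\Omega(n\log n)$ comparisons, but not all of them have to be reliable.
If a learned model or a rough measurement can guess the outcome of a comparison, an algorithm may let the guesses do most of the work and spend exact comparisons only on checking and repairing the result.
\citet{BC23} formalized this setting and determined the optimal number of exact comparisons: each item pays the logarithm of the number of wrong guesses that involve it.

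Their algorithm inserts the items into a binary search tree in random order, so it is a close relative of quicksort.
Quicksort has a well-known short analysis, which computes for each pair of items the probability that they are compared and then adds up.
The existing analyses for dirty comparisons take a longer route.
They first estimate how far a search can be led astray, and then the cost of recovering from a mistake of that size.

This paper shows that the short analysis works for dirty comparisons too.
In quicksort, an item $x$ is compared with a pivot $y$ only if $y$ comes first, in the random order, among the items from $x$ to $y$.
For this comparison to be needed in a repair, $y$ must in addition come \emph{after} some item that misleads $x$.
The probability that both happen is a difference of two unit fractions, and these differences telescope.

\subsection{Preliminaries}

The input is a set $A=\{a_1,\dots,a_n\}$ with an unknown strict linear order $<$.
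A \emph{clean} comparison is a query to $<$.
A \emph{dirty} comparison is a query to a fixed relation $\dirty$ such that, for distinct items $x$ and $y$, exactly one of $x\dirty y$ and $y\dirty x$ holds.
Transitivity of $\dirty$ is not assumed.
We say that an item $w\neq a_i$ \emph{misleads} $a_i$ if $<$ and $\dirty$ disagree on this pair, and we write
\begin{align*}
W_i:=\{w\in A\colon w\text{ misleads }a_i\},\qquad \eta_i:=|W_i|.
\end{align*}

In a binary search tree (BST), we identify each vertex with its item and call a missing child a \emph{\nil-leaf}.
The \emph{depth} of a \nil-leaf is the number of items above it, and the \emph{height} of the tree is the largest such depth.
The empty tree is a single \nil-leaf of depth $0$.
We write $\log$ for $\log_2$.

\subsection{Main Results}

We prove the main theorem of \citet[Theorem~1.1]{BC23} in the following explicit form.

\begin{thm}\label{thm:main}
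There is a randomized algorithm that always sorts $A$ correctly and, in expectation, uses $O(n\log n)$ time, at most $3n\log(n+1)$ dirty comparisons, and at most
\begin{align*}
3n+4\sum_{i=1}^n\log(\eta_i+1)=O\left(\sum_{i=1}^n\log(\eta_i+2)\right)
\end{align*}
clean comparisons.
\end{thm}

The running time and the number of dirty comparisons can also be made $O(n\log n)$ in the worst case (Remark~\ref{rmk:worst}).

\subsection{Related Works}

\paragraph{Sorting with Dirty Comparisons.}
The model, the theorem and the three phases of the algorithm below are due to \citet{BC23}.
Their proof has five lemmas and centers on the size of the subtree in which the dirty search first goes wrong.
It groups subtree sizes by powers of two, bounds the number of steps spent in each group (also conditionally on the size at the first mistake), bounds the chance of a first mistake in each group, and sums the resulting tail.
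The proof below uses no subtree sizes, no grouping by scale and no conditioning on the first mistake.

We change only the verification phase of their algorithm.
Their Remark~2.6 already uses exponential search along the dirty path, to improve a constant factor.
We apply it to the left turns and the right turns separately, which gives a bound in terms of $\eta_i$ in every execution.

\paragraph{Learning-Augmented Priority Queues.}
\citet{BeC24} gave a second proof of the theorem, which allows an adversarial insertion order.
They run a dirty search in a skip list and correct it by a clean finger search.
This requires an analysis of finger search in skip lists, as well as a bound on the distance between the dirty and the true position.
They also treat a single search in a sorted array (their Theorem~2.2), again by grouping sizes by powers of two.
Section~\ref{sec:online} shows that our argument handles an adversarial order too.

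\paragraph{Random Search Trees.}
The tools we use are classical.
Exponential search goes back to \citet{BY76}, and the pairwise analysis of quicksort can be found in \citet[Section~7.4]{CLRS09}.
Condition~(i) in the proof of Lemma~\ref{lem:clean} is the ancestor lemma of \citet{SA96}, who also subtract probabilities of this kind in their analysis of finger searches and rotations in treaps.
The logarithmic height of a random BST is well known \citep{Dev86}; for completeness, Lemma~\ref{lem:height} includes a standard exponential-moment proof (see \citealp[Section~12.4]{CLRS09}, and \citealp{JH01}).
To our knowledge, the pairwise argument has not previously been used to obtain the bound in terms of $\eta_i$.

\section{Sorting with Dirty Comparisons}

The algorithm builds the ordinary BST of a random insertion order.
Dirty comparisons have no influence on the tree; they only lower the price of finding each insertion position.
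Section~\ref{sec:algo} gives the algorithm, and Section~\ref{sec:analysis} completes the proof of Theorem~\ref{thm:main}.
Sections~\ref{sec:prob} and~\ref{sec:online} contain two extensions.

\subsection{Algorithm}\label{sec:algo}

Let $B$ be a BST with respect to $<$, and let $x$ be a new item.
The \emph{clean path} of $x$ leads from the root to a \nil-leaf, turning left at a vertex $v$ if $x<v$ and right otherwise.
The \emph{dirty path} is defined in the same way with $\dirty$ in place of $<$.
Algorithm~\ref{alg:main} follows the dirty path, learns the true position of $x$ relative to all vertices on it, and then follows the clean path.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Random insertion with a verified dirty path}\label{alg:main}
\KwIn{items $A$, access to $\dirty$ and $<$}
$B\gets$ empty BST\;
\For{$x\in A$ \upshape in uniformly random order}{
  \textit{Dirty search:} follow the dirty path of $x$. Let $\ell_1,\ell_2,\dots$ be the vertices where it turns right and $r_1,r_2,\dots$ those where it turns left, each listed deepest first\;
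  \textit{Verification:} by exponential search with clean comparisons, find the prefix of $\ell_1,\ell_2,\dots$ that is larger than $x$ and the prefix of $r_1,r_2,\dots$ that is smaller than $x$\;
  \textit{Clean search:} follow the clean path of $x$, making a clean comparison only at vertices that are not on the dirty path\;
  Insert $x$ at the \nil-leaf where the clean path ends\;
}
\Return the items of $B$ from left to right\;
\end{algorithm}

\paragraph{Correctness.}
After a right turn at $v$, all later vertices of the path are larger than $v$; after a left turn, they are smaller.
Hence, whatever the dirty comparisons answer,
\begin{align}\label{eq:sorted}
\dots<\ell_2<\ell_1<r_1<r_2<\cdots.
\end{align}
So the $\ell_j$ larger than $x$ do form a prefix of their list, as do the $r_j$ smaller than $x$.
The two prefixes determine the true comparison of $x$ with every vertex of the dirty path, and the clean search can use these outcomes without asking again.
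Thus $x$ is inserted at its correct position, and $B$ remains a BST.

\subsection{Complexity Analysis}\label{sec:analysis}

Fix an item $x=a_i$.
We bound the clean comparisons made in its verification and in its clean search, and then turn to the running time.
The first bound holds for every tree.

\begin{lem}\label{lem:verify}
The verification of $a_i$ makes at most $2\log(\eta_i+1)+3$ clean comparisons.
\end{lem}
\begin{proof}
Exponential search probes the positions $1,2,4,\dots$ until one lies outside the prefix (or beyond the list), and then bisects between the last two.
This costs at most one comparison for an empty prefix, and at most $(m+2)+m$ for a prefix whose length lies in $[2^m,2^{m+1})$.
The dirty path turned the wrong way at every vertex of either prefix, so each prefix has length at most $\eta_i$.
By~\eqref{eq:sorted}, at least one of the two is empty.
\end{proof}

The next lemma is the core of the proof.

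\begin{lem}\label{lem:clean}
The clean search of $a_i$ makes at most $2\ln(\eta_i+1)$ clean comparisons in expectation.
\end{lem}
\begin{proof}
Fix an item $y\ne x$, and let $I$ be the set of items of $A$ between $x$ and $y$, including both.
If the clean search of $x$ makes a comparison at $y$, then in the insertion order
\begin{center}
(i) $y$ is the first item of $I$,\qquad and\qquad (ii) $y$ is not the first item of $I\cup W_i$.
\end{center}
For (i), let $z$ be the first item of $I$.
No earlier item separates two items of $I$, so the clean paths of all other items of $I$ pass through $z$.
We have $z\neq x$, because $y$ was inserted before $x$.
If $z$ were strictly between $x$ and $y$, it would send them into different subtrees, and $x$ would not meet $y$.
Hence $z=y$.
For (ii), note that $y$ lies on the clean path of $x$ but not on its dirty path.
The two paths therefore part at a proper ancestor of $y$.
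This ancestor misleads $x$ and was inserted before $y$.

The sets $I$ and $W_i$ do not depend on the insertion order, and if $y$ is first in $I\cup W_i$, then it is first in $I$.
With $k=|I|$, we get
\begin{align*}
\P[\text{(i) and (ii)}]=\frac1{|I|}-\frac1{|I\cup W_i|}\le\frac1k-\frac1{k+\eta_i}.
\end{align*}
Each $k\ge2$ arises from at most two items $y$, one on each side of $x$.
The expected number of comparisons is therefore at most
\[
2\sum_{k=2}^\infty\left(\frac1k-\frac1{k+\eta_i}\right)=2\sum_{k=2}^{\eta_i+1}\frac1k\le2\ln(\eta_i+1).\qedhere
\]
\end{proof}

The remaining ingredient is a classical fact that does not involve dirty comparisons.

\begin{lem}\label{lem:height}
The height $h$ of the final tree satisfies $\E[2^h]\le(n+1)^3$, and hence $\E[h]\le3\log(n+1)$.
\end{lem}
\begin{proof}
Let $\Phi_t$ be the sum of $2^{\text{depth}}$ over the \nil-leaves after $t$ insertions, so $\Phi_0=1$ and $2^h\le\Phi_n$.
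The relative order of the first $t-1$ items determines the shape of their tree.
Given this order, the next item is equally likely to land in each of the $t$ \nil-leaves, and it replaces that leaf's term $2^d$ by $2\cdot2^{d+1}$.
Thus
\[
\E[\Phi_t]=\left(1+\frac3t\right)\E[\Phi_{t-1}]\le\left(\frac{t+1}t\right)^3\E[\Phi_{t-1}].
\]
This gives $\E[\Phi_n]\le(n+1)^3$, and Jensen's inequality gives the bound on $\E[h]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Correctness was shown in Section~\ref{sec:algo}.
By Lemmas~\ref{lem:verify} and~\ref{lem:clean}, inserting $a_i$ takes at most $3+4\log(\eta_i+1)$ clean comparisons in expectation.
An insertion works on two paths with at most $h$ items each.
If the dirty path and its two lists are stored in arrays, it takes $O(h+1)$ time and at most $h$ dirty comparisons.
Summing over the items and applying Lemma~\ref{lem:height} finishes the proof.
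\end{proof}

\begin{rmk}\label{rmk:worst}
To bound the time and the dirty comparisons by $O(n\log n)$ in every execution, stop as soon as the height exceeds $4\log(n+1)$ and run Merge Sort with clean comparisons instead.
By Lemma~\ref{lem:height} and Markov's inequality, this happens with probability at most $1/(n+1)$.
It therefore adds only $O(\log n)$ clean comparisons in expectation.
\end{rmk}

\begin{rmk}
The prefixes in Lemma~\ref{lem:verify} also have length at most $h$, so a verification costs $O(\log\log n)$ comparisons in expectation.
The expected number of clean comparisons is thus also at most $2\sum_i\ln(\eta_i+1)+O(n\log\log n)$.
The first term never exceeds $2n\ln n$, the leading term for quicksort, in line with \citet[Remark~2.6]{BC23}.
\end{rmk}

\subsection{Probabilistic Dirty Comparisons}\label{sec:prob}

\citet{BC23} also allow the dirty comparison of $a_i$ and $a_j$ to be wrong with some probability $\eta_{ij}$.
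Algorithm~\ref{alg:main} makes at most one dirty query per pair, so we may regard all answers as drawn in advance, independently of the insertion order.
Applying Theorem~\ref{thm:main} to each outcome and then using Jensen's inequality bounds the expected number of clean comparisons by $3n+4\sum_i\log\bigl(1+\sum_{j\ne i}\eta_{ij}\bigr)$.

\subsection{Adversarial Insertion Order}\label{sec:online}

Suppose that the items arrive in an order chosen by an oblivious adversary and must be kept sorted throughout.
We store them in a treap \citep{SA96}: each item receives an independent uniform priority from $[0,1]$, and the tree is the BST obtained by inserting the present items in order of priority.
A new item is attached at the end of its clean path and then rotated upwards, and the rotations compare only priorities.

Let $x$ arrive when $m$ items are present, of which $\eta$ mislead $x$, and locate $x$ by the three phases of Algorithm~\ref{alg:main}.
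Lemmas~\ref{lem:verify} and~\ref{lem:height} apply with $\eta$ and $m$ in place of $\eta_i$ and $n$.
In the proof of Lemma~\ref{lem:clean}, restrict $I$ and $W_i$ to the $m$ present items and read ``first'' with respect to priority.
Now $x\notin I$, so the sum starts at $k=1$ and gives $2\sum_{k=1}^{\eta}\frac1k\le2+2\ln(\eta+1)$.
In expectation, the insertion therefore takes $O(\log(m+2))$ time and dirty comparisons, and at most $5+4\log(\eta+1)$ clean comparisons.
This recovers the guarantee of \citet{BeC24} for insertions with dirty comparisons.

\section{Limitations and Future Work}

Our contribution is a simpler proof and explicit constants; the asymptotic bound on clean comparisons was already optimal \citep[Theorem~1.5]{BC23}.
We have not revisited the separate results of that paper on positional predictions and on multiple predictors.
We have also made no attempt to optimize the constants.
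The factor $2$ in Lemma~\ref{lem:clean} is inherited from quicksort, and one may ask whether an equally short analysis exists for better balanced trees, such as those built with median-of-three pivots.

\end{document}
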